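# Weighted group lasso in misspecified Cox models with a heavy-tailed covariate: an integral test for collapse and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle inequalities for misspecified Cox models assume bounded covariates. We determine what the weighted group Lasso estimates when one covariate is heavy-tailed, for instance log-normal. Suppose that the true hazard is comparable to an integrable increasing function $h$ of this covariate. Then its fitted coefficient collapses to zero, however strong the association, exactly when $\int^\infty x/h(x)\,dx=\infty$. An oracle inequality shows that the other coefficients then behave as if the covariate had been omitted. We find the rates of collapse with their constants, for any number of bounded time-dependent covariates. For $h(x)=x^\theta$ there are phase transitions at $\theta=1$ and $\theta=2$. Beyond the second there is no collapse, but the estimator converges at a logarithmic rate.

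**Keywords:** Proportional hazards model; Pseudo-true parameter; Heavy tails; Weighted group Lasso; Oracle inequalities; Phase transition

## 1 Introduction

Survival studies often record many candidate predictors, and a standard way to select among them is to penalize the partial likelihood of Cox [6] by the Lasso [18] or the group Lasso [20]. Huang et al. [10] and Kong and Nan [11] prove oracle inequalities for the Lasso in this setting.

The fitted model is rarely exact. Struthers and Kalbfleisch [17] identify the pseudo-true parameter to which the estimator then converges, Lin and Wei [13] prove root-$n$ normality around it, and Gerds and Schumacher [9] study covariates entered in a wrong functional form. In high dimensions, Kong et al. [12] develop inference for this parameter. Xiao et al. [19] define it as the minimizer of an expected loss and give oracle inequalities for the weighted group Lasso.

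The tuning parameter in [19] contains the factor $e^{2LB}$, where $L$ bounds the covariates and $B$ bounds the $\ell_1$ norm of the coefficients. Gene expression levels and other biomarkers are often close to log-normal on their raw scale. If $L$ is taken to be the sample maximum of such a variable, then $e^{2LB}$ exceeds every power of $n$. This raises the question studied here: *what does the weighted group Lasso estimate in a misspecified Cox model when a covariate is heavy-tailed?*

The simplest case already shows the answer. Let $X$ be log-normal and let the true hazard be $h_0(t)X^\theta$. This is an exact Cox model in $\log X$, but suppose that $X$ itself is fitted, with estimated coefficient $\hat b$. Then, with explicit constants $c>0$:

| True exponent | Behavior of the fitted coefficient |
|---|---|
| $0<\theta\le1$ | $\hat b\sim \log n/\max_i X_i$ |
| $1<\theta<2$ | $\hat b\sim c\,(\log n)^{-(2-\theta)/(\theta-1)}$ |
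| $\theta=2$ | $\hat b\sim c/\log\log n$ |
| $\theta>2$ | $\hat b-b^*\sim c\,(\log n)^{2-\theta}$, with $b^*>0$ |

So the coefficient tends to zero unless doubling $X$ more than quadruples the hazard.

It is known that single observations have unbounded influence on the Cox estimator [3, 14], and that planted outliers can drive a logistic slope to zero [7]. Schennach [16] shows that misspecified empirical likelihood loses root-$n$ consistency for unbounded moment functions. The closest remark we know of for Cox models is by Akhmedov [1], who notes in a particular benchmark that the population score can fail to have a root when exponential moments run out. None of these works gives the threshold or the rates above. Here there are no planted outliers, and for $1<\theta\le2$ the covariate has all exponential moments in the risk set at every positive time. Our analysis borrows the freezing mechanism of Derrida's random energy model [8]; see also [4].

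**Contributions:**

- We give a necessary and sufficient condition for collapse and reduce it to an integral test on the true hazard.
- We prove a deterministic oracle inequality which shows that adjusting for a collapsed covariate is asymptotically the same as omitting it.
- We find the exact rates of collapse. These results allow any dimension and any data-dependent weights and tuning parameter, and need no eigenvalue condition.
- For power-law hazards above the threshold, we find an exact logarithmic bias, so root-$n$ normality fails there too.

Section 2 reviews the partial likelihood. Section 3 introduces the estimator and the assumptions. Section 4 states the results, Sect. 5 proves them, and Sect. 6 concludes.

## 2 A short review of the partial likelihood

Let $T^*$ be a survival time and $T^c\in(0,\tau]$ a censoring time. Put $T=T^*\wedge T^c$, $\Delta=1(T^*\le T^c)$ and $Y(t)=1(T\ge t)$. We observe $n$ independent copies of $(T,\Delta,z(\cdot))$, where $z(t)$ is a jointly measurable covariate process. Write $\mathbb P_n$ for the sample average, and define

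$$F(t)=P(T\le t,\Delta=1),\qquad R(t,\beta)=\mathrm E\big[Y(t)e^{z(t)^\top\beta}\big].$$

Their sample versions are $F_n$ and $R_n$. Up to a term free of $\beta$, the negative log partial likelihood is

$$\ell_n(\beta)=-\mathbb P_n\big[\Delta z(T)^\top\beta\big]+\int_0^\tau\log R_n(t,\beta)\,dF_n(t).$$

The expected loss of [19] is

$$\ell(\beta)=-\mathrm E\big[\Delta z(T)^\top\beta\big]+\int_0^\tau\log R(t,\beta)\,dF(t),$$

and the pseudo-true parameter $\beta^*$ is its minimizer. For bounded covariates, an unconstrained minimizer solves $\nabla\ell=0$. Here $\ell$ may take the value $+\infty$, and that implication can fail.

## 3 Weighted group lasso with an unbounded covariate

Let $z(t)=(X,V(t))$ and $\beta=(b,\gamma)$. The time-independent scalar $X$ forms its own group, and $V(t)\in\mathbb R^p$ is divided into $G_n$ groups. The estimator is

$$(\hat b,\hat\gamma)\in\operatorname*{argmin}_{b\in\mathbb R,\ \gamma\in\Theta}\Big\{\ell_n(b,\gamma)+\lambda w_0|b|+\lambda\sum_{g=1}^{G_n}w_g\|\gamma^g\|_2\Big\},\tag{3.1}$$

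where $\Theta=\{\gamma:\|\gamma\|_1\le B\}$ takes the place of the compactness assumptions of [19].

The law of $(T,\Delta,X)$ and the constant $B$ are fixed. The process $V$, its dimension and its groups may change with $n$. The numbers $\lambda,w_g\ge0$ may depend on the data. Statements about (3.1) refer to any minimizer, on the event that one exists. One exists as soon as some failure has both a larger and a smaller value of $X$ in its risk set, and under (A.2) below this has probability tending to one.

Let $\tilde\gamma$ solve (3.1) with $b$ fixed at zero. This is the fit that omits $X$. Define

$$m_n(\gamma)=-\partial_b\ell_n(0,\gamma),\qquad \tilde m=m_n(\tilde\gamma)-\lambda w_0 .$$

Thus $\tilde m$ is the usual score for adding $X$ to that fit, less its penalty. It is positive when $X$ looks harmful enough to be selected.

We assume (A.1) throughout and the other conditions where stated.

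- (A.1): $X\ge0$ is unbounded, $\mathrm EX<\infty$, $|V_j(t)|\le L$ for all $j,t$, and $p_\tau=P(T=\tau)>0$.
- (A.2): Given a $\sigma$-field $\mathcal Z$ that determines $X$, the times $T^*$ and $T^c$ are independent, $P(T^c=\tau\mid\mathcal Z)\ge c_0>0$, and $T^*$ has hazard $h(X)W(t)$ with $1\le W(t)\le\bar W$ for a constant $\bar W$. The function $h\geq 0$ is nondecreasing and is positive on $(0,\infty)$. Moreover,
$$-x^{-1}\log P(x<X\le x+1)\to b_0\in[0,\infty)\qquad(x\to\infty).$$
- (A.3): (A.2) holds with $b_0=0$ and $h(x)=O(x)$ at infinity. The function $H(x)=-\log P(X>x)$ is continuous, $H(x)/x$ is eventually nonincreasing, and $P(X>ax)/P(X>x)\to0$ for every $a>1$.
- (A.4): (A.2) holds with $h(x)=x^\theta$, $\theta>1$, $W(t)\equiv W$ and $\phi:=\mathrm E[X^\theta W]<\infty$. For some $a,c>0$ we have $P(W\le1+v\mid X)\ge cv^a$ for $v\in(0,1]$. Also, $-\log P(x<X\le x+1)=O(x^\varepsilon)$ for every $\varepsilon>0$.

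The factor $W$ collects the effects of all other variables, observed or not. A positive integrable baseline hazard $h_0$ is absorbed by the time change $t\mapsto\int_0^th_0$, which leaves $\ell_n$ and $\ell$ unchanged.

We call $X$ *heavy-tailed* if $b_0=0$. Log-normal laws satisfy the tail conditions in both (A.3) and (A.4), and Pareto laws of index greater than $\theta$ satisfy those in (A.4).

Below, $N=\log n$ and $\bar X=\mathbb P_nX$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\gamma$.

## 4 Collapse, an oracle inequality and exact rates

### 4.1 Key to the analysis

Let $\pi_i(t,\gamma)$ be probability weights proportional to $Y_i(t)e^{V_i(t)^\top\gamma}$, and put

$$k_n(t,b,\gamma)=\log\sum_i\pi_ie^{bX_i}-b\sum_i\pi_iX_i\ge0,\qquad K_n(b,\gamma)=\int_0^\tau k_n\,dF_n .$$

Then $K_n$ is convex in $b$, and

$$\ell_n(b,\gamma)-\ell_n(0,\gamma)=K_n(b,\gamma)-b\,m_n(\gamma).\tag{4.1}$$

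The proofs have three steps.

- *Step 1*: Bound $k_n$ on both sides by quantities free of $\gamma$. This removes the dimension from the problem.
- *Step 2*: Find the limit of $K_n$. A subject with $X\approx x$ survives to time $t$ with probability about $e^{-th(x)}$ and then carries weight $e^{bx}$. The sample contains such a subject only if $th(x)\lesssim N$. So $k_n$ behaves like the maximum of $bx-th(x)$ under this constraint.
- *Step 3*: Balance $K_n$ against the linear term in (4.1), using convexity.

### 4.2 Some events with high probability

Let $S(x,t)=P(X>x,T\ge t)$, with sample version $S_n$. Let $\mathcal B$ be the event that

$$\bar X\le2\mathrm EX,\qquad \mathbb P_nY(\tau)\ge p_\tau/2,\qquad \sup_t|F_n(t)-F(t)|\le n^{-1/3},$$

and that $S_n(x,t)\ge S(x,t)/2$ whenever $S(x,t)\ge N^2/n$. Put $\Gamma=e^{2LB}$, $\kappa=2\Gamma/p_\tau$ and $q(y)=e^y-1-y$.

**Proposition 4.1** *We have $P(\mathcal B)\to1$. On $\mathcal B$, for all $t\le\tau$, $\gamma\in\Theta$ and $b,x\ge0$,*

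$$k_n(t,b,\gamma)\ge\log R_n(t,b,0)-C(1+b)\ge bx+\log S_n(x,t)-C(1+b),\tag{4.2}$$

$$k_n(t,b,\gamma)\le\log\big(1+\kappa\,\mathbb P_n[Y(t)q(bX)]\big).\tag{4.3}$$

Since $V^\top\gamma$ is bounded, finiteness of $\ell(b,\gamma)$ does not depend on $\gamma$. Define

$$b_\infty=\sup\{b\ge0:\ell(b,0)<\infty\}.$$

**Proposition 4.2** *If $b>b_\infty$, then $\inf_\Theta K_n(b,\cdot)\to\infty$ in probability. If $b_\infty>0$, then*

$$\lim_{b\downarrow0}\limsup_{n\to\infty}\ b^{-1}\mathrm E\big[1_{\mathcal B}\sup\nolimits_\Theta K_n(b,\cdot)\big]=0 .$$

For $v\in(0,\infty]$ and $u,s>0$, let

$$\Psi_v(u,s)=\sup\{sy-uy^\theta:\ y\ge0,\ uy^\theta\le v\}.$$

**Proposition 4.3** *For fixed $s,M>0$, the following limits hold in probability, uniformly in $\gamma\in\Theta$.*

(a) *Under (A.3), let $H(a_n)=N$ and $r_n=N/a_n$. Then $K_n(sr_n,\gamma)/r_n$ tends to $0$ if $s<1$ and to $\infty$ if $s>1$.*

(b) *Under (A.4) with $\theta<2$, let $r_n=N^{-(2-\theta)/(\theta-1)}$. Then*
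$$\frac{K_n(sr_n,\gamma)}{r_n}\to\frac{\phi\,(s/\theta)^\theta}{(\theta-1)(2-\theta)} .$$

(c) *Under (A.4) with $\theta=2$, let $r_n=1/\log N$. Then $K_n(sr_n,\gamma)/r_n\to\phi s^2/4$.*

(d) *Under (A.4) with $\theta>2$,*
$$N^{\theta-2}\int_0^{MN^{1-\theta}}k_n(t,s,\gamma)\,dF_n(t)\to\phi\int_0^M\Psi_1(u,s)\,du .$$

### 4.3 Main results

The first two parts of the next theorem use only (A.1). They say that a harmful covariate collapses exactly when $b_\infty=0$. The third part computes $b_\infty$.

**Theorem 4.1** (Integral test)

(i) *For every $b>b_\infty$, $P(\hat b\ge b)\to0$.*

(ii) *If $b_\infty>0$, then for every $\varepsilon>0$,*
$$\lim_{b\downarrow0}\limsup_{n\to\infty}P(\tilde m\ge\varepsilon,\ \hat b\le b)=0 .$$

(iii) *Under (A.2), put*
$$J=\int_1^\infty\mathrm E\min\Big\{1,\frac{x\,h(X)}{h(x)}\Big\}\,dx .$$
*Then $b_\infty=b_0$ if $J=\infty$, and $b_\infty=\infty$ if $J<\infty$. When $\mathrm Eh(X)<\infty$,*
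$$J=\infty\quad\Longleftrightarrow\quad\int_1^\infty\frac{x}{h(x)}\,dx=\infty .$$

Here are some consequences.

- A correct model, $h(x)=e^{bx}$ with $b>0$, never collapses, since $J\le2\mathrm EX+C$.
- For heavy-tailed $X$, every threshold, saturating, linear or quadratic effect collapses. For a standard exponential $X$, the same effects give $\hat b\le1+o_P(1)$, whatever their size.
- For a Pareto tail of index $\alpha>1$ and $h(x)=x^\theta$, collapse occurs exactly when $\theta\le\max\{2,\alpha/(\alpha-1)\}$. Indeed, $\mathrm E\min(1,tX^\theta)$ has order $t^{\min(1,\alpha/\theta)}$ near zero, with an extra logarithm when $\theta=\alpha$.
- The lower bound on $W$ matters. If $X$ is log-normal and the hazard is $X^\theta W$ with an independent gamma or log-normal frailty $W$, then $S(x,\tau)\ge cP(x<X\le2x)P(W\le x^{-\theta})=e^{-o(x)}$. Hence $b_\infty=0$ for every $\theta>0$.

The next result describes the other coefficients. Let $\Sigma_n=\nabla^2_\gamma\ell_n(0,0)$, the covariance matrix of $V$ in the risk sets, integrated against $F_n$.

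**Theorem 4.2** (Oracle inequality) *For every sample, $\tilde m>0$ implies $\hat b>0$. Whenever $\hat b\ge0$,*

$$(\hat\gamma-\tilde\gamma)^\top\Sigma_n(\hat\gamma-\tilde\gamma)\le2L\Gamma\bar X\,\hat b\,\|\hat\gamma-\tilde\gamma\|_1\le4LB\Gamma\bar X\,\hat b .\tag{4.4}$$

Under collapse, the Lasso therefore still selects $X$, but in any dimension the rest of the fit merges with the fit that omits $X$.

**Theorem 4.3** (Rates of collapse)

(a) *Under (A.3), for every $\varepsilon>0$,*
$$1(\tilde m\ge\varepsilon)\Big(\frac{\hat b\,\max_iX_i}{\log n}-1\Big)\to0\quad\text{in probability}.$$

(b) *Under (A.4) with $1<\theta<2$,*
$$(\log n)^{\frac{2-\theta}{\theta-1}}\,\hat b_+=\theta\Big\{\frac{(\theta-1)(2-\theta)\,\tilde m_+}{\phi}\Big\}^{\frac1{\theta-1}}+o_P(1).$$

(c) *Under (A.4) with $\theta=2$,*
$$(\log\log n)\,\hat b_+=2\tilde m_+/\phi+o_P(1).$$

In (a), the leading term of $\hat b$ does not involve the survival times at all. In (b) and (c), the rate is the same for log-normal and Pareto tails.

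**Theorem 4.4** (Above the threshold) *Assume (A.4) with $\theta>2$. Let $V$ not depend on $n$, and let $\lambda=0$. Then $\ell$ is twice continuously differentiable on $\{b>0\}$. Suppose that its minimizer has $b^*>0$, $\|\gamma^*\|_1<B$ and a nonsingular Hessian $\mathcal I$. Then, in probability,*

$$(\log n)^{\theta-2}(\hat\beta-\beta^*)\to c_*\,\mathcal I^{-1}e_1,\qquad c_*=\frac{\phi\,(b^*/\theta)^{\theta-1}}{(\theta-1)(\theta-2)},$$

*where $e_1$ is the coordinate vector of $X$.*

We end with a consequence for confounding. Let $X$ be log-normal, and let $V\in\{0,1\}$ be a treatment with $c\le P(V=1\mid X)\le1-c$. Let the hazard be $X^\theta e^{\gamma^0V}$, and take $T^c=\tau$ and $\lambda=0$. Let $\gamma^\circ$ be the limit of the crude, unadjusted log hazard ratio, and take $B>|\gamma^\circ|$. Let $m$ be the population version of $m_n(\gamma^\circ)$.

**Corollary 4.1** *If $0<\theta\le2$ and $m>0$, then $\beta^*=(0,\gamma^\circ)$, and $\beta^*$ does not solve the score equation. Moreover, $\hat\gamma\to\gamma^\circ$ and $\tilde m\to m$ in probability.*

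A wrong functional form is expected to leave some residual confounding. Here all of the confounding remains, although the only confounder is measured exactly and included in the model.

The condition $m>0$ holds, for example, for all small $\tau$. As $\tau\to0$, the weight $e^{\gamma^\circ V}$ becomes proportional to $e^{\gamma^0V}\mathrm E(X^\theta\mid V)$, so $m/\tau\to\mathrm E[e^{\gamma^0V}\operatorname{Cov}(X,X^\theta\mid V)]>0$.

## 5 Proofs

We use the following standard fact. It follows from [2, Appendix II] and [15, Theorem 25.7] by passing to subsequences.

**Lemma 5.1** (Convexity lemma) *Suppose that random differentiable convex functions on an open convex subset of a Euclidean space converge pointwise in probability to a finite differentiable function. Then the functions and their gradients converge locally uniformly in probability. If the limit has a unique minimizer, their minimizers converge to it in probability.*

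### 5.1 Proofs of the theorems

#### 5.1.1 Proof of Theorem 4.2

Let $\tilde m>0$. The tangent plane of $\ell_n$ at $(0,\tilde\gamma)$ and the optimality of $\tilde\gamma$ show that $(0,\tilde\gamma)$ minimizes the objective over $\{b\le0\}\times\Theta$. A small increase of $b$ lowers the objective. Hence $\hat b>0$.

Now let $\hat b\ge0$ and $\delta=\hat\gamma-\tilde\gamma$. Adding the first-order conditions for $\hat\gamma$ and $\tilde\gamma$ cancels the penalties and gives

$$\big\langle\nabla_\gamma\ell_n(0,\hat\gamma)-\nabla_\gamma\ell_n(0,\tilde\gamma),\delta\big\rangle\le\big\langle\nabla_\gamma\ell_n(0,\hat\gamma)-\nabla_\gamma\ell_n(\hat b,\hat\gamma),\delta\big\rangle .$$

On $\Theta$, the weights $\pi_i$ are within a factor $\Gamma$ of the uniform weights on the risk set. The same is then true of variances, so the left side is at least $\Gamma^{-1}\delta^\top\Sigma_n\delta$.

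Put $Z(t)=\sum_i\pi_i(t,\hat\gamma)e^{\hat bX_i}\ge1$. The weights at $(\hat b,\hat\gamma)$ are $\pi_ie^{\hat bX_i}/Z\ge\pi_i/Z$. Their total variation distance from $\pi$ is thus at most $1-1/Z\le\log Z$. So the right side is at most $2L\|\delta\|_1\int\log Z\,dF_n$. Finally, $\ell_n(\hat b,\hat\gamma)\le\ell_n(0,\hat\gamma)$ gives $\int\log Z\,dF_n\le\hat b\bar X$. □

#### 5.1.2 Proof of Theorem 4.1

*Step 1: Reduce to one dimension.* Put $\hat m=m_n(\hat\gamma)-\lambda w_0$, so that $\hat m\le\bar X$. By (4.1) and convexity,

$$\hat b_+\ \text{ minimizes }\ K_n(b,\hat\gamma)-\hat mb\ \text{ over } b\ge0 .\tag{5.1}$$

On $\mathcal B\cap\{\hat b\ge0\}$ we claim that, for every $A>0$,

$$|\hat m-\tilde m|\le CA\,\hat b^{1/2}+\kappa\,\mathbb P_n(X-A)_+ .\tag{5.2}$$

Write $X=X\wedge A+(X-A)_+$. The second part contributes at most the last term, because $\pi_i\le\kappa/n$. Along the segment from $\tilde\gamma$ to $\hat\gamma$, the derivative of $\sum_i\pi_i(X_i\wedge A)$ is the $\pi$-covariance of $X\wedge A$ and $V^\top\delta$. By Cauchy–Schwarz, the first part therefore contributes at most $A(\Gamma\delta^\top\Sigma_n\delta)^{1/2}$. Now (4.4) gives (5.2).

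*Step 2: Prove (i) and (ii).* If $\hat b\ge b>0$, then (5.1) gives $K_n(b,\hat\gamma)\le b\bar X$. So (i) follows from Proposition 4.2.

For (ii), choose $A$ with $\kappa\mathrm E(X-A)_+<\varepsilon/4$, and take $b$ so small that $CA\sqrt b<\varepsilon/4$. Suppose that $\tilde m\ge\varepsilon$ and $\hat b\le b$. Then $\hat b>0$, and (5.2) gives $\hat m\ge\varepsilon/2$ outside an event of vanishing probability. By (5.1), $\partial_bK_n(b,\hat\gamma)\ge\varepsilon/2$, and hence $K_n(2b,\hat\gamma)\ge b\varepsilon/2$. Markov's inequality and Proposition 4.2 prove (ii).

*Step 3: Prove (iii).* The function $F_0(t)=\mathrm E\min\{1,th(X)\}$ is concave and nondecreasing, with $F_0(0)=0$ and $F_0\le1$. Hence, for every $a>0$, the integral $\int_1^\infty F_0(ax/h(x))\,dx$ is finite exactly when $J$ is. By (A.2),

$$\tfrac12c_0F_0(t)\le F(t)\le\bar WF_0(t),\qquad t\le\tau .$$

For $b\ge0$ we have $R(t,b,0)\ge p_\tau$. So $\ell(b,0)$ is finite exactly when $\int\log^+R(t,b,0)\,dF$ is.

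Let $J=\infty$ and $a=b-b_0>0$. For large $x$ and $t\le t_x:=\min\{\tau,ax/(4\bar Wh(2x))\}$,

$$\log R(t,b,0)\ge bx+\log\{c_0P(x<X\le x+1)\}-\bar Wth(2x)\ge ax/2 .$$

Integrating over the level sets gives $\int\log^+R\,dF\ge\frac a2\int_{x_0}^\infty F(t_x)\,dx$ for some $x_0$. This is infinite, since $F_0(\tau\wedge t)\ge F_0(\tau)F_0(t)$. For $b<b_0$ we have $\mathrm Ee^{bX}<\infty$. Thus $b_\infty=b_0$.

Let $J<\infty$ and $b>0$. We have $R(t,b,0)\le\mathrm Ee^{bX-th(X)}$. If $\log R(t,b,0)>bx$ with $x\ge1$, then some $y>x$ satisfies $th(y)<by$. Placing $y$ in an interval $[2^jx,2^{j+1}x)$, we obtain

$$\int_1^\infty F\{t:\log R>bx\}\,dx\le\bar W\sum_{j\ge0}\int_1^\infty F_0\Big(\frac{2^{j+1}bx}{h(2^jx)}\Big)dx\le2\bar W\int_1^\infty F_0\Big(\frac{2by}{h(y)}\Big)dy<\infty .$$

Thus $b_\infty=\infty$.

Finally, if $\mathrm Eh(X)<\infty$, then $F_0(t)$ is comparable to $\min(1,t)$. If $x/h(x)\ge1$ for arbitrarily large $x$, then $y/h(y)\ge1/2$ on $[x/2,x]$ for these $x$, and both integrals in (iii) diverge. Otherwise their integrands are eventually comparable. □

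#### 5.1.3 Proof of Theorem 4.3

In all three cases $b_\infty=0$, so $\hat b_+\to0$ in probability. By (5.2), $(\hat m-\tilde m)1(\hat b\ge0)\to0$ in probability. If $\hat b<0$, then $\tilde m\le0$ and there is nothing to prove. If $\hat b\ge0$, then $\hat b/r_n$ minimizes $\Phi_n(s)-\hat ms$ over $s\ge0$, where $\Phi_n(s)=K_n(sr_n,\hat\gamma)/r_n$.

For (b) and (c), let $\Phi$ be the limit in Proposition 4.3. By Lemma 5.1, $\Phi_n'\to\Phi'$ locally uniformly on $(0,\infty)$. The function $\Phi'$ is an increasing bijection of $(0,\infty)$, and $\hat m\le2\mathrm EX$ on $\mathcal B$. Hence $\hat b/r_n-(\Phi')^{-1}(\hat m_+)\to0$, which gives the stated formulas.

For (a), Proposition 4.3 and Lemma 5.1 give $\Phi_n'(s)\to0$ for $s<1$, while $\Phi_n'(s)\ge\Phi_n(s)/s\to\infty$ for $s>1$. So $\hat b/r_n\to1$ on $\{\tilde m\ge\varepsilon\}$. By (A.3), $nP(X>ya_n)$ tends to $\infty$ for $y<1$ and to $0$ for $y>1$. Therefore $\max_iX_i/a_n\to1$ in probability. □

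#### 5.1.4 Proof of Theorem 4.4

We first record a consequence of (A.4). Restricting to the event that $x<X\le x+1$, $W\le1+(x+1)^{-\theta}$ and $T^c=\tau$, we get, for every $\varepsilon>0$ and all large $x$,

$$S(x,t)\ge\exp\{-t(x+1)^\theta-x^\varepsilon\},\qquad t\le\tau .\tag{5.3}$$

*Step 1: Smoothness of $\ell$.* Let $\beta$ range over a compact subset of $\{b>0\}$. The function $f(x)=bx-tx^\theta$ is largest at $x_t=(b/(\theta t))^{1/(\theta-1)}$. By scaling, $f(x_t)-f(x)\ge c(x-x_t)^2/x_t$.

By (5.3) and $R\ge c$, we have $R(t,\beta)\ge c\exp\{f(x_t)-x_t^\varepsilon\}$. Under the law with density $Y(t)e^{z(t)^\top\beta}/R(t,\beta)$, the event $|X-x_t|>y$ therefore has probability at most $C\exp(x_t^\varepsilon-cy^2/x_t)$. It follows that

$$\|\nabla^2\log R(t,\beta)\|\le Cx_t^{1+\varepsilon}.$$

For $\varepsilon<\theta-2$ this bound is integrable against $F$, whose density is at most $\phi$. Dominated convergence gives the smoothness.

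*Step 2: The score at late times.* Put $t_n=N^{1-\theta}$ and $\epsilon_n=N^{2-\theta}$, and let $\beta_n\to\beta^*$ be deterministic. Write $\bar z=\nabla\log R(\cdot,\beta_n)$ and $\bar z_n=\nabla\log R_n(\cdot,\beta_n)$. Since $\mathrm EX^2<\infty$,

$$\nabla\ell_n(\beta_n)-\nabla\ell(\beta_n)=\int\bar z_n\,dF_n-\int\bar z\,dF+O_P(n^{-1/2}).\tag{5.4}$$

Fix $M>(b^*/\theta)^\theta$ with $\Psi_\infty(M,2b^*+2)\le1/8$. Then $\mathrm E[Y(Mt_n)e^{(2b^*+2)X}]\le n^{1/8}$. For $t>Mt_n$, it follows that $\|\bar z(t)\|\le Cn^{1/8}$, and that the centered vectors

$$\xi_j(t)=Y_j(t)e^{z_j(t)^\top\beta_n}\{z_j(t)-\bar z(t)\}$$

have second moment at most $Cn^{3/8}$.

On $\mathcal B$ we have $\|\bar z_n-\bar z\|\le C\|n^{-1}\sum_j\xi_j\|$. Take $t=T_i>Mt_n$ and condition on subject $i$. The terms $j\ne i$ contribute $O(n^{-5/16})$ in mean. The term $j=i$ contributes $O(n^{-3/4})$ after averaging over subject $i$. Also, $\int_{t>Mt_n}\bar z\,d(F_n-F)=O_P(n^{-3/8})$. So the times $t>Mt_n$ contribute $o_P(\epsilon_n)$ to (5.4).

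*Step 3: The score at early times.* On $[0,Mt_n]$, the coordinates of $V$ contribute $O_P(t_n)=o_P(\epsilon_n)$ to (5.4).

For fixed $b>0$ we have $\log R_n=k_n+O(1)$ on $\mathcal B$. Proposition 4.3(d) gives

$$\epsilon_n^{-1}\int_0^{Mt_n}\log R_n(t,b,\gamma_n)\,dF_n\to\phi\int_0^M\Psi_1(u,b)\,du .$$

In the population, $-C\le\log R(t_nu,b,\gamma_n)\le C+N\Psi_\infty(u,b)$. Together with (5.3) at $x=Ny$, this gives $N^{-1}\log R(t_nu,b,\gamma_n)\to\Psi_\infty(u,b)$. Since $\theta>2$, the function $\Psi_\infty(\cdot,b)$ is integrable at zero. The population integral therefore has the same limit with $\Psi_\infty$ in place of $\Psi_1$.

By Lemma 5.1, we may differentiate both limits in $b$. The derivative $\partial_b\Psi_v$ is the maximizing $y$, so

$$\partial_b\Psi_v(u,b)=\min\big\{(b/(\theta u))^{1/(\theta-1)},\ (v/u)^{1/\theta}\big\}.\tag{5.5}$$

Integrating over the level sets, we find

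$$\phi\int_0^M\partial_b(\Psi_\infty-\Psi_1)(u,b^*)\,du=\phi\int_{\theta/b^*}^\infty\Big(\frac{b^*}{\theta y^{\theta-1}}-\frac1{y^\theta}\Big)dy=c_* .$$

Hence (5.4) equals $-\epsilon_nc_*e_1+o_P(\epsilon_n)$.

*Step 4: Conclusion.* For each fixed vector $d$, we now have $\epsilon_n^{-1}\nabla\ell_n(\beta^*+\epsilon_nd)\to\mathcal Id-c_*e_1$. Along the segment from $0$ to $d$ the directional derivative is monotone, so this limit can be integrated:

$$\epsilon_n^{-2}\{\ell_n(\beta^*+\epsilon_nd)-\ell_n(\beta^*)\}\to\tfrac12d^\top\mathcal Id-c_*e_1^\top d .$$

The constraint on $\gamma$ is inactive near $\beta^*$, and Lemma 5.1 completes the proof. □

#### 5.1.5 Proof of Corollary 4.1

By Theorem 4.1(iii), $\ell=\infty$ on $\{b>0\}$. Since $m>0$, the tangent plane argument of Sect. 5.1.1 shows that $(0,\gamma^\circ)$ is the minimizer on $\{b\le0\}$. The score for $X$ at this point is $m\ne0$.

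By [17], $\tilde\gamma\to\gamma^\circ$. The Glivenko–Cantelli theorem gives $\tilde m\to m$ and a positive limit for $\Sigma_n$. Theorems 4.1(i) and 4.2 then give $|\hat\gamma-\tilde\gamma|=O_P(\hat b)=o_P(1)$. □

### 5.2 Proofs of the propositions

#### 5.2.1 Proof of Proposition 4.1

The first three conditions in $\mathcal B$ follow from the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality. Quadrants cut out at most $(2n+1)^2$ subsets of $2n$ points. The Vapnik–Chervonenkis inequality for relative deviations [5, Sect. 5.1] therefore gives

$$P\Big(\sup_{x,t}\frac{S(x,t)-S_n(x,t)}{\sqrt{S(x,t)}}>\varepsilon\Big)\le4(2n+1)^2e^{-n\varepsilon^2/4}.$$

Taking $\varepsilon=N/(2\sqrt n)$ proves the last condition.

On $\mathcal B$ we have $Y_i/(\Gamma n)\le\pi_i\le\kappa Y_i/n$, which gives (4.2). For (4.3), apply $\log(1+a+a')\le a+\log(1+a')$ with $a=b\sum_i\pi_iX_i$ and $a'=\sum_i\pi_iq(bX_i)$. □

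#### 5.2.2 Proof of Proposition 4.2

Let $\eta(b)=\mathrm E\min(bX,b^2X^2)$. Since $\mathrm EX<\infty$, we have $\eta(b)=o(b)$ as $b\downarrow0$. For a measurable function $\chi(t,x)\in\{0,1\}$, put

$$U_n(b,t_1)=\int_0^{t_1}\log\big(1+\kappa\,\mathbb P_n[Y(t)\chi(t,X)q(bX)]\big)\,dF_n(t).$$

**Lemma 5.2** *For $n\ge\kappa$ and $b>0$,*

$$\mathrm EU_n(b,t_1)\le\int_0^{t_1}\log\big(1+\kappa\,\mathrm E[Y(t)\chi(t,X)q(bX)]\big)\,dF(t)+\rho_n(b),$$

*where $\rho_n(b)\le\eta(b)$ and $\rho_n(b)\le\kappa n^{-1/2}+b\,\mathrm E[X1(bX>N/2)]$.*

*Proof* By symmetry, it suffices to consider the atom of $F_n$ at subject 1. Separate that subject's own term using $\log(1+a+a')\le\log(1+a)+\log(1+a')$. Apply Jensen's inequality to the other terms, conditionally on subject 1. The own term contributes at most $\rho_n(b):=\mathrm E\log(1+\kappa q(bX)/n)$. The first bound on $\rho_n$ follows from $\log(1+q(y))\le\min(y,y^2)$. The second follows by splitting at $bX=N/2$. □

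Let $b>b_\infty$. By (4.2) and the Glivenko–Cantelli theorem, for every $A>0$,

$$\inf\nolimits_\Theta K_n(b,\cdot)\ge\int\log\mathrm E\big[Y(t)e^{b(X\wedge A)}\big]\,dF-C(1+b)-o_P(1).$$

The integral increases to infinity with $A$. This proves the first claim.

For the second, take $0<b<b_1<b_\infty$ and use (4.3) and Lemma 5.2 with $\chi\equiv1$. Since $\kappa\geq 1$, Jensen's inequality gives

$$\frac1b\log\big(1+\kappa\mathrm E[Y(t)q(bX)]\big)\le\frac\kappa b\log\mathrm Ee^{bXY(t)}\le\frac\kappa{b_1}\log\{1+R(t,b_1,0)\}.$$

The right side is $F$-integrable. Wherever it is finite, $\mathrm E[Y(t)q(bX)]=O(b^2)$, so the left side tends to zero with $b$. Dominated convergence and $\eta(b)=o(b)$ finish the proof. □

#### 5.2.3 Proof of Proposition 4.3

Write $b=sr_n$, with $r_n=1$ in part (d).

*Part (a).* By (A.3), $X$ has all moments, $a_n=n^{o(1)}$ and $r_n\to0$.

Let $s<1$, and choose $a>1$ with $sa<1$. With probability tending to one, $\max_iX_i\le aa_n$. For $x\le aa_n$ and large $n$, the monotonicity of $H(x)$ and of $H(x)/x$ gives $bx\le saH(x)+1$. Hence

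$$\mathrm E[q(bX)1(X\le aa_n)]\le e\,b^2\,\mathrm E\big[X^2e^{saH(X)}\big]=O(b^2).$$

The last step uses Hölder's inequality and the fact that $H(X)$ is standard exponential. By (4.3), $\sup_\Theta K_n=O_P(r_n^2)$.

Let $s>1$, and fix $y\in(1/s,1)$ and $A>0$. The number of subjects with $ya_n<X\le a_n$ and $T\ge A/a_n$ is binomial, with mean at least

$$c_0e^{-CA}\{nP(X>ya_n)-1\}\to\infty .$$

So one such subject exists with probability tending to one. Then (4.2) gives $k_n\ge(sy-1)N-C$ on $[0,A/a_n]$. Since $F(t)\ge ct$, we get $\inf_\Theta K_n/r_n\ge cA$ for large $n$, where $c$ does not depend on $A$. This proves (a).

*Parts (b)–(d), Step 1: Upper bounds in mean.* The density $F'(t)=\mathrm E[X^\theta WY(t)]$ increases to $\phi$ as $t\downarrow0$. Put $N'=N+\log N$. Since $P(TX^\theta>y)\le e^{-y}$, the event

$$\mathcal B'=\mathcal B\cap\{\max\nolimits_iT_iX_i^\theta\le N'\}$$

has probability tending to one. Take $\chi=1(tx^\theta\le N')$. On $\mathcal B'$, (4.3) gives $\int_0^{t_1}k_n\,dF_n\le U_n(b,t_1)$ for all $\gamma$.

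We have $P(T\ge t\mid X)\le e^{-tX^\theta}$ and $q(y)\le e^y\min(y,y^2)$. Thus $\mathrm E[Y\chi q(bX)]\le\eta(b)\exp\Psi_{N'}(t,b)$, and Lemma 5.2 yields

$$\mathrm EU_n(b,t_1)\le\phi\int_0^{t_1}\Psi_{N'}(t,b)\,dt+\kappa\eta(b)F(t_1)+\rho_n(b).\tag{5.6}$$

In (b) and (d), put $x_n=N/r_n$ and $t_n=N/x_n^\theta$. Then $\Psi_{N'}(t_nu,b)=N\Psi_{N'/N}(u,s)$, and

$$\Psi_{N'/N}(u,s)\le C\min\{u^{-1/\theta},\,u^{-1/(\theta-1)}\}.$$

In (b), we have $Nt_n=r_n$ and take $t_1=\tau$. The last bound is integrable on $(0,\infty)$, and the last two terms of (5.6) are $o(r_n)$. In (d), we take $t_1=Mt_n$, and those two terms are $O(t_n)$ because $\mathrm EX^\theta<\infty$. By dominated convergence,

$$\limsup\frac{\mathrm EU_n}{Nt_n}\le\phi\int_0^M\Psi_1(u,s)\,du,\tag{5.7}$$

where $M=\infty$ in (b). To evaluate the integral in (b), use (5.5):

$$\int_0^\infty\partial_s\Psi_1(u,s)\,du=\int_0^\infty\min\Big\{\frac{s}{\theta y^{\theta-1}},\frac1{y^\theta}\Big\}\,dy=\frac{(s/\theta)^{\theta-1}}{(\theta-1)(2-\theta)} .$$

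Integrating in $s$ gives the stated constant.

In (c), $\Psi_{N'}(t,b)\le\min\{b\sqrt{N'/t},\ b^2/(4t)\}$. Splitting the integral in (5.6) at $t=b^2/N'$ gives $\limsup\mathrm EU_n(b,\tau)/r_n\le\phi s^2/4$.

*Step 2: Lower bounds on $\mathcal B$.* In (b) and (d), fix $u,y>0$ with $uy^\theta<1$. Since $x_n$ is a power of $N$, (5.3) gives

$$\log S(x_ny,t_nu)\ge-N\{uy^\theta+o(1)\}.$$

In particular, $S(x_ny,t_nu)\ge N^2/n$ for large $n$. By (4.2) and the definition of $\mathcal B$, we have $k_n(t,b,\gamma)\ge N\{sy-uy^\theta-o(1)\}$ for all $t\le t_nu$ and all $\gamma$. Also, $F_n(t_nu)/t_n\to\phi u$ on $\mathcal B$. Optimize over $y$ and form lower Riemann sums of the nonincreasing function $\Psi_1(\cdot,s)$. Since $k_n\ge0$, this gives a lower bound that matches (5.7).

In (c), fix $0<\varepsilon<a<1/2$. For $t\in[N^{a-1},N^{-a}]$, take $x=b/(2t)$. Uniformly in this range, $x\to\infty$, $x^\varepsilon=o(b^2/t)$ and $b^2/t=o(N)$. Hence (5.3) and (4.2) give $k_n\ge(1-o(1))\,b^2/(4t)$. Over the same range,

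$$\int t^{-1}dF_n=\int t^{-1}dF+O(Nn^{-1/3})=(1+o(1))\,\phi\,(1-2a)\log N .$$

Letting $a\downarrow0$ gives the lower bound $\phi s^2/4$.

*Step 3: Combine the bounds.* In each case, let $\bar U_n\ge0$ be $U_n$ divided by its normalizing factor, and let $\Phi$ be the claimed limit. Step 1 gives $\limsup\mathrm E\bar U_n\le\Phi$. Step 2 gives $\bar U_n\ge\Phi-o(1)$ on $\mathcal B'$, so $\mathrm E(\Phi-\bar U_n)_+\to0$. Therefore $\mathrm E|\bar U_n-\Phi|\to0$. On $\mathcal B'$, the quantity in the proposition lies between $\Phi-o(1)$ and $\bar U_n$ for every $\gamma\in\Theta$. □

## 6 Conclusions and future study

In misspecified Cox models, boundedness of the covariates affects what is being estimated. A harmful heavy-tailed covariate receives a vanishing coefficient whenever the true hazard grows at most quadratically in it, and the other groups are then fitted as if it were absent. The integral test locates the threshold exactly. For faster power growth the coefficient survives, but with a logarithmic bias.

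Apart from Theorem 4.2, these results are asymptotic, and several of the rates are very slow. We have not quantified the effect at a given sample size. Exact rates for Pareto tails with $h(x)=O(x)$, and the joint behavior of several dependent heavy-tailed covariates, remain open.
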